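# Flatness-based tracking control of a two-speed Timoshenko beam: a classical controller form and the sharp settling time for regular states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a clamped Timoshenko beam with $C^3$ coefficients, everywhere distinct wave speeds and transport times $\tau_1<\tau_2$, actuated by a boundary force and torque. For states whose slow component has one derivative more than finite energy requires, we construct a hyperbolic controller form (HCF) without input predictions. Both of its transport equations have length $\tau_1+\tau_2$. No such form with two transport equations exists on the energy space. For initial states with the additional derivative that satisfy one scalar compatibility condition, the HCF yields a static feedback for exponential or finite-time tracking. The settling time is $\tau_1+\tau_2$ if a scalar integral equation has only the trivial solution, and any prescribed larger time otherwise. This improves the known time $2\tau_2$ and is sharp for these states.

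## I. Introduction

Controller forms reduce trajectory tracking to the choice of a stable equation for the error of a flat output. For hyperbolic single-input systems, a transport equation takes the place of the integrator chain. This gives the hyperbolic controller form (HCF) [2], [3]. With several inputs, the construction may produce predictions of the input, so that the result is only a generalized state representation [4].

For the Timoshenko beam, flatness-based motion planning is treated in [5]. Schmidt, Gehring and Irscheid [1] derive a generalized HCF whose transport equations have lengths $2\tau_1$ and $2\tau_2$, where $\tau_1<\tau_2$ are the transport times of the two waves. Their Theorem 1 gives exponential tracking by quasi-static feedback, and their finite-time tuning settles at $2\tau_2$. They ask whether another HCF state removes the input predictions.

Backstepping designs also reach $2\tau_2$ [6], [7]. By [8, Theorem 1.9], no shorter time suffices to bring *all* finite-energy states to rest with $L^2$ inputs; see also the survey [9].

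This paper lowers the settling time to $\tau_1+\tau_2$ and answers the question in [1]. We assume $C^3$ coefficients and, as in [1], distinct wave speeds. We work in a space $X$ in which the slow wave has one additional derivative. It contains all stationary configurations and all states of $C^1$ solutions of the first-order system. The results are as follows.

- On $X$, the beam has an HCF without input predictions, with two transport equations of length $\tau_1+\tau_2$. These lengths are unique, and the energy space admits no such form (Lemma 4 and Theorem 1).
- For compatible initial states in $X$, a static feedback achieves tracking at any exponential rate or in finite time. The settling time is $\tau_1+\tau_2$ if an index $n$ of the beam vanishes, and any prescribed larger time otherwise (Theorem 2).
- These times are sharp. In particular, no $L^2$ input connects two different stationary configurations in less than $\tau_1+\tau_2$ (Theorem 3).

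Several ingredients are known. The preliminary Volterra transformation is taken from [14]. Coron and Nguyen [10] shorten control times by means of reflections that mix fast and slow waves, using feedback of interior point values. The reflection matrix of the beam is diagonal, and such mixing appears here only after the slow equation is differentiated. Unequal regularity of the components is known to affect controllability; see [8, Remark 1.15] and [12]. Reachable sets of two-velocity systems are studied in [11]. The removal of zeros in Lemma 3 follows the classical technique of matrix factorization [13].

Section II states the problem. A flat output is constructed in Section III, the HCF in Section IV, and the controller in Section V. Section VI examines the condition $n=0$ for uniform beams.

*Notation:* $\delta_r$ is the Dirac mass at $r$, $1_\pm$ is the indicator function of $\pm(0,\infty)$, and $p_t=p(t+\cdot)$. A hat denotes the Laplace transform. Rational functions of $s$ act as causal convolutions on distributions whose support is bounded on the left, with $s$ acting as differentiation. On an interval, $H^k$, $k\in\mathbb Z$, is the space of restrictions of $H^k(\mathbb R)$.

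For a finite combination $\mu$ of Dirac masses, we write $f\sim s^k\mu$ if $s^{-k}f-\mu\in L^2_{\rm loc}$, or equivalently $f-s^k\mu\in H^{-k}_{\rm loc}$. Such relations can be convolved with each other. If $f$ has compact support, the Riemann–Lebesgue lemma gives
$$\hat f(i\omega)=(i\omega)^k\big(\hat\mu(i\omega)+o(1)\big),\qquad|\omega|\to\infty. \tag{1}$$
Hence $f*$ maps $H^\nu_{\rm loc}$ continuously into $H^{\nu-k}_{\rm loc}$. If $\mu\ne0$, we say that $f$ has *order* $k$. In that case $\hat f(i\omega)$ is not $o(|\omega|^k)$.

## II. Problem statement

The displacement $w$ and the rotation angle $\varphi$ satisfy, for $z\in[0,1]$,
$$\begin{aligned}\varrho S\,\partial_t^2w&=\partial_z\big(\kappa(\partial_zw-\varphi)\big),\\ J\,\partial_t^2\varphi&=\partial_z(EI\,\partial_z\varphi)+\kappa(\partial_zw-\varphi).\end{aligned} \tag{2}$$
The beam is clamped at $z=0$ and actuated at $z=1$. With the velocities $V=(\partial_tw,\partial_t\varphi)^T$ and the internal loads $Q=(\kappa(\partial_zw-\varphi),EI\partial_z\varphi)^T$, the boundary conditions (BCs) are
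$$V(0,t)=0,\qquad Q(1,t)=u(t). \tag{3}$$

Throughout, $\varrho S$, $J$, $\kappa$ and $EI$ are positive functions in $C^3([0,1])$, and the speeds $\sqrt{\kappa/(\varrho S)}$ and $\sqrt{EI/J}$ differ at every $z$. We denote them by $\lambda_1>\lambda_2$. If the bending wave is the faster one, we interchange the components of $V$, $Q$ and $u$, so that index 2 always refers to the slow wave. Set
$$\phi_i(z)=\int_0^z\frac{d\zeta}{\lambda_i(\zeta)},\quad\tau_i=\phi_i(1),\quad T=\tau_1+\tau_2,\quad h=\frac T2,\quad d=\frac{\tau_2-\tau_1}2 .$$
Thus $h-d=\tau_1$ and $h+d=\tau_2$.

Initial data $(Q,V)\in L^2(0,1)^4$ and inputs $u\in L^2_{\rm loc}$ give the usual *finite-energy solutions*. These are continuous in time with values in $L^2$ and have boundary traces in $L^2_{\rm loc}$. We define
$$X=\{(Q,V)\in L^2(0,1)^4:\ Q_2,V_2\in H^1(0,1),\ V_2(0)=0\}$$
with its natural norm. A finite-energy solution is called *regular* if it starts in $X$, $u_2\in H^1_{\rm loc}([0,\infty))$, and $u_2(0)=Q_2(1,0)$.

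The objective is to track a regular reference solution, such as a transition between stationary configurations, with the shortest possible settling time. The design has three steps:

1. A flat output is found whose values on a window of length $T$ are equivalent to the state.
2. This window is taken as the HCF state, and its boundary value is expressed by the current state and input.
3. A difference equation is assigned to the tracking error.

## III. Flatness-based parametrization

### A. Preliminary transformations

Let $\Lambda=\operatorname{diag}(\lambda_1,\lambda_2)$. Let $Z$ be the diagonal matrix of the impedances $\sqrt{\varrho S\kappa}$ and $\sqrt{JEI}$, ordered like the speeds. With the unit vectors $e_1,e_2$, put $N=e_2e_1^T$ if the shear wave is faster and $N=e_1e_2^T$ otherwise. Define
$$M=\tfrac12Z^{-1}Z'+Z^{-1/2}NZ^{1/2},\quad A=\tfrac12\Lambda(M-M^T),\quad B=\tfrac12\Lambda(M+M^T).$$
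In the Riemann coordinates $x^\mp=Z^{-1/2}Q\pm Z^{1/2}V$, the beam becomes
$$\begin{gathered}\pm\partial_tx^\mp=\Lambda\partial_zx^\mp+Ax^\mp+Bx^\pm,\\ x^+(0,t)=x^-(0,t),\qquad x^-(1,t)+x^+(1,t)=2Z(1)^{-1/2}u(t).\end{gathered} \tag{4}$$
We identify $x=(x^-,x^+)$ with $(Q,V)$. Next, we apply the Volterra transformation
$$\bar x^\mp(z,t)=x^\mp(z,t)-\int_0^z\big(K(z,\zeta)x^\mp(\zeta,t)+L(z,\zeta)x^\pm(\zeta,t)\big)d\zeta \tag{5}$$
and introduce the input $\bar u(t)=\bar x^-(1,t)$ by the static feedback
$$u=\tfrac12Z(1)^{1/2}\Big(\bar u+x^+(1,t)+\int_0^1\big(K(1,\zeta)x^-+L(1,\zeta)x^+\big)d\zeta\Big). \tag{6}$$

**Lemma 1.** There are bounded kernels $K,L$ with Lipschitz second rows such that (5) maps the PDEs in (4) into
$$\pm\partial_t\bar x^\mp=\Lambda\partial_z\bar x^\mp+e_2\,G(z)\,\bar x_1^\mp(0,t).$$
The scalar function $G$ is Lipschitz, and $g_0:=G(0)\neq0$.

The proof is given in the Appendix. Now join the two directions of propagation by setting $\xi_i(\pm\phi_i(z),t)=\bar x_i^\mp(z,t)$. Then $\xi_i$ is defined for $|\sigma|<\tau_i$ and satisfies
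$$\partial_t\xi_1=\partial_\sigma\xi_1,\qquad\partial_t\xi_2=\partial_\sigma\xi_2+g(\sigma)\xi_1(0,t),\qquad\xi_i(\tau_i,t)=\bar u_i(t). \tag{7}$$
Here $g(\pm\phi_2(z))=\pm G(z)$, and $g=0$ outside $[-\tau_2,\tau_2]$. Hence $g$ is odd, and
$$g'=2g_0\delta_0-G(1)(\delta_{\tau_2}+\delta_{-\tau_2})+\mathring g,\qquad\mathring g\in L^\infty. \tag{8}$$

The map $x\mapsto\xi$ is an isomorphism of $L^2$ spaces. The second component of the integral in (5) is bounded from $L^2$ to $H^1$ and vanishes at $z=0$. Therefore $x\mapsto\xi$ is also an isomorphism from $X$ onto $L^2(-\tau_1,\tau_1)\times H^1(-\tau_2,\tau_2)$.

*Remark 1.* By (8), the equation for $\partial_\sigma\xi_2$ contains the point source $2g_0\delta_0\,\xi_1(0,t)$. At this level of regularity, a fast wave arriving at the clamp can cancel the reflection of a slow one. This motivates the choice of $X$.

### B. Derivation of the parametrization

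For $p,a\in L^2_{\rm loc}(\mathbb R)$ and $b=a+g*p$, the functions
$$\xi_1(\cdot,t)=p_t,\qquad\xi_2(\cdot,t)=a_t+g*(1_-p_t)=b_t-g*(1_+p_t) \tag{9}$$
solve (7) for all $t\in\mathbb R$, with $\bar u_1(t)=p(t+\tau_1)$ and $\bar u_2(t)=a(t+\tau_2)$. Let $\mathcal B=L^2_{\rm loc}(\mathbb R)\times H^1_{\rm loc}(\mathbb R)$.

**Lemma 2.** Every finite-energy solution has the form (9). For each $x_0\in X$, there is a pair $(p^0,a^0)\in L^2(\mathbb R)\times H^1(\mathbb R)$ of norm at most $C\|x_0\|_X$ such that the regular solutions starting at $x_0$ correspond one-to-one to the pairs $(p,a)\in\mathcal B$ with
$$p=p^0\ \text{ on }(-\infty,\tau_1),\qquad a=a^0\ \text{ on }(-\infty,\tau_2). \tag{10}$$
Every pair in $\mathcal B$ gives a regular solution, which is continuous in time with values in $X$.

*Proof.* By (8), $g*$ maps $L^2_{\rm loc}$ into $H^1_{\rm loc}$. Let $p^0$ be the zero extension of $\xi_1(\cdot,0)$. Let $a^0$ extend $\xi_2(\cdot,0)-g*(1_-p^0)$ from $(-\tau_2,\tau_2)$, using a bounded $H^1$ extension if $x_0\in X$. Define $p,a$ by (10), and by the input $\bar u$ for larger arguments. Then (9) is the unique solution of the cascade (7).

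By (4) and (5),
$$2Z_2(1)^{-1/2}u_2(t)=a(t+\tau_2)+a(t-\tau_2)+(g*p)(t-\tau_2)+j(t),$$
where $j(t)$ is an integral of $x(\cdot,t)$ against a Lipschitz weight. Equation (4) and integration by parts show that $j\in H^1_{\rm loc}$. Thus $a\in H^1_{\rm loc}$ implies regularity, and (9) gives continuity in $X$.

Conversely, let the solution be regular. The identity shows that $a\in H^1(\tau_2,3\tau_2)$, and the condition $u_2(0)=Q_2(1,0)$ makes $a$ continuous at $\tau_2$. Induction in steps of $2\tau_2$ gives $a\in H^1_{\rm loc}$. ∎

We seek a flat output whose components are convolutions of $p$ and $a$. Let $\mathcal N$ be the space of real distributions $f$ with
$$\operatorname{supp}f\subset[-d,d],\qquad g*f=0\ \text{ on }(-d,d). \tag{11}$$
Each $f\in\mathcal N$ determines unique compactly supported distributions $\alpha,\beta$ by
$$g*f=\alpha-\beta,\qquad\operatorname{supp}\alpha\subset[d,\infty),\qquad\operatorname{supp}\beta\subset(-\infty,-d]. \tag{12}$$
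The *index* of the beam is $n=\dim(\mathcal N\cap L^2)$. Thus $n=0$ means that the integral equation (11) has no nonzero $L^2$ solution.

**Lemma 3.** The index $n$ is finite. There are $f_1,f_2\in\mathcal N$ and $\varsigma\in\{1,-1\}$ with
$$f_1\sim s^{n+1}\frac{\delta_d}{2g_0},\qquad f_2\sim s^{-n}(\varsigma\delta_d+\delta_{-d}),\qquad\alpha_1*f_2-\alpha_2*f_1=\delta_0. \tag{13}$$

*Proof. Step 1: determinants.* For any $f_1,f_2\in\mathcal N$, let $F$ be the matrix with rows $(\alpha_i,f_i)$. By (12),
$$\det F=\alpha_1*f_2-\alpha_2*f_1=\beta_1*f_2-\beta_2*f_1 .$$
The first expression is supported in $[0,\infty)$ and the second in $(-\infty,0]$. Hence $\det\hat F$ is a polynomial.

Suppose that $f_i\sim s^{k_i}(c_{i1}\delta_d+c_{i2}\delta_{-d})$. Since $\alpha_i$ and $\beta_i$ have disjoint supports, (8) gives
$$\alpha_i\sim s^{k_i-1}(2g_0c_{i1}\delta_d+\mu_i^+),\qquad\beta_i\sim s^{k_i-1}(-2g_0c_{i2}\delta_{-d}+\mu_i^-), \tag{14}$$
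where $\mu_i^\pm$ consists of Dirac masses in $\pm[h,\infty)$. Compare the coefficients of $\delta_0$ in $\det F$. If $\det(c_{ij})\ne0$, then $\det\hat F$ has degree $k_1+k_2-1$ and leading coefficient $2g_0\det(c_{ij})$.

*Step 2: a first pair.* Since $2d<\tau_2$, the operator $\psi\mapsto(g'*\psi)|_{(-d,d)}$ on $L^2(-d,d)$ is $2g_0\operatorname{Id}$ plus a compact operator. Its range is closed and has finite codimension. Polynomials are dense, so every element of $L^2(-d,d)$ is a polynomial plus an element of this range.

The restrictions of $g'*\delta_{\pm d}$ to $(-d,d)$ are bounded functions. Hence there are $\psi_\pm\in L^2(-d,d)$ such that $g'*(\delta_{\pm d}+\psi_\pm)$ is a polynomial on $(-d,d)$. For large $m$, therefore,
$$f_1^0=s^m(\delta_d+\psi_+),\qquad f_2^0=s^m(\delta_{-d}+\psi_-)$$
belong to $\mathcal N$. For their matrix $F^0$, Step 1 shows that $W=\det\hat F^0$ is a polynomial of degree $2m-1$.

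*Step 3: removal of zeros.* The vectors $\pi\in\mathbb R[s]^2$ for which $(\hat F^0)^{-1}\pi$ is entire form a module containing $W\mathbb R[s]^2$. It is free of rank two. Choose a basis matrix $R$ that is column reduced [15, Section 6.3], with column degrees $r_1\le r_2$. This means that $R\operatorname{diag}(s^{-r_1},s^{-r_2})$ has an invertible limit at infinity.

Write $\hat F^0=\Pi+WH$, with $\Pi$ a real polynomial matrix and $H$ entire. The columns of $\Pi$ belong to the module because $(\hat F^0)^{-1}\Pi=\operatorname{Id}-\operatorname{adj}(\hat F^0)H$. So $R^{-1}\Pi$ and $WR^{-1}$ are polynomial, and $\hat F:=R^{-1}\hat F^0$ is entire. Its inverse is entire by construction. Consequently $W/\det R$ is a nonzero constant, and $r_1+r_2=2m-1$.

We use the following fact [16, Theorem 7.3.2]. If the transform of a compactly supported distribution, divided by a polynomial, is entire, then the quotient is the transform of a distribution whose support has the same convex hull. Apply it to $R^{-1}\hat f^0$, $R^{-1}\hat\alpha^0$ and $R^{-1}\hat\beta^0=R^{-1}(\hat\alpha^0-\hat g\hat f^0)$. It shows that the rows $(\alpha_i,f_i)$ of $F$ satisfy (11) and (12).

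Column reducedness gives
$$f_i\sim s^{m-r_i}(c_{i1}\delta_d+c_{i2}\delta_{-d}),\qquad\det(c_{ij})\neq0 .$$
The two orders sum to one, so they are $\nu+1$ and $-\nu$ for some $\nu\ge0$.

*Step 4: normalization.* Let $f\in\mathcal N$ be nonzero. Cramer's rule and Step 1 give $f=\pi_1(s)f_1+\pi_2(s)f_2$ with polynomials $\pi_i$. Since $(c_{ij})$ is invertible, the leading terms cannot cancel. Thus $f$ has order
$$\max(\deg\pi_1+\nu+1,\ \deg\pi_2-\nu). \tag{15}$$
By (1), $f\in L^2$ exactly when this order is negative, that is, when $\pi_1=0$ and $\deg\pi_2<\nu$. Hence $n=\nu$.

Since $g$ is odd, the reflection of $f_2$ belongs to $\mathcal N$. It also has order $-n$, so by (15) it is a multiple of $f_2$, and hence equals $\pm f_2$. It follows that $c_{21}=\pm c_{22}\ne0$. Scale $f_2$ so that $c_{22}=1$. Subtract a multiple of $s^{2n+1}f_2$ from $f_1$ to obtain $c_{12}=0$, and scale $f_1$ so that $c_{11}=1/(2g_0)$. Step 1 now gives $\det\hat F=1$. ∎

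We define the flat output by
$$y_i=\alpha_i*p+f_i*a=\beta_i*p+f_i*b,\qquad i=1,2. \tag{16}$$
By (13), its inverse is
$$p=f_2*y_1-f_1*y_2,\qquad a=\alpha_1*y_2-\alpha_2*y_1,\qquad b=\beta_1*y_2-\beta_2*y_1. \tag{17}$$
Together with (9), this parametrizes the state and the input. The orders in (13) and (14) show that $(p,a)\mapsto y$ is an isomorphism from $\mathcal B$ onto
$$\mathcal Y=H^{-n}_{\rm loc}(\mathbb R)\times H^{n+1}_{\rm loc}(\mathbb R).$$
The supports in (11) and (12) give
$$y=0\text{ on }(-\infty,h)\iff p=0\text{ on }(-\infty,\tau_1)\text{ and }a=0\text{ on }(-\infty,\tau_2). \tag{18}$$

## IV. Hyperbolic controller form (HCF)

As the HCF state we take $\eta(\theta,t)=y(t+\theta)$ for $\theta\in\Theta=(-h,h)$. It satisfies $\partial_t\eta=\partial_\theta\eta$. With $\xi$ extended by zero, define a map $\mathcal T$ by
$$(\mathcal Tx)_i=\big(f_i*\xi_2+\alpha_i*(1_+\xi_1)+\beta_i*(1_-\xi_1)\big)\big|_\Theta. \tag{19}$$
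This formula does not involve the input.

**Lemma 4 (HCF state).** Every finite-energy solution satisfies $\eta(\cdot,t)=\mathcal Tx(\cdot,t)$. Moreover, $\mathcal T$ is an isomorphism from $X$ onto $H^{-n}(\Theta)\times H^{n+1}(\Theta)$.

*Proof.* By (12) and (16),
$$y_i(t+\cdot)=f_i*\big(a_t+g*(1_-p_t)\big)+\alpha_i*(1_+p_t)+\beta_i*(1_-p_t).$$
On $\Theta$, the first convolution uses its argument only on $(-\tau_2,\tau_2)$. The other two use $p_t$ only on $(-\tau_1,\tau_1)$. Together with (9), this proves the first claim.

Boundedness follows from Lemma 2 and the continuity of (16). For surjectivity, extend a given $\eta$ to some $y\in\mathcal Y$ and apply (17).

For injectivity, suppose that $y=0$ on $\Theta$. Split $y$ into two distributions supported in $[h,\infty)$ and $(-\infty,-h]$. By (17), the first gives $p$ supported in $[\tau_1,\infty)$ and $a$ in $[\tau_2,\infty)$. The second gives $p$ supported in $(-\infty,-\tau_1]$ and $b$ in $(-\infty,-\tau_2]$. In both cases, (9) yields $\xi(\cdot,0)=0$. The inverse is bounded by the open mapping theorem. ∎

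To state the BCs, we first normalize the regularity of $y$. If $n=0$, set $\varepsilon=0$ and $P=\operatorname{Id}$.

If $n\ge1$, choose any $\varepsilon\in(0,\tau_1)$. Let $\vartheta$ be the function $1_+(t)\,t^{n-1}/(n-1)!$, multiplied by a smooth cutoff that equals one near $0$ and is supported in $(-\varepsilon,\varepsilon)$. Then $\chi=\delta_0-s^n\vartheta$ belongs to $C_c^\infty(0,\varepsilon)$. Set
$$P=\begin{bmatrix}\vartheta&\delta_0\\-\chi&s^n\delta_0\end{bmatrix},\qquad\text{so that}\qquad P^{-1}=\begin{bmatrix}s^n\delta_0&-\delta_0\\\chi&\vartheta\end{bmatrix}.$$

In both cases, $P$ and $P^{-1}$ are supported in $[0,\varepsilon]$, and $y\mapsto\tilde y=P*y$ is an isomorphism from $\mathcal Y$ onto $\mathcal B$.

For $\varepsilon-h<\theta<h$, the function $\tilde\eta(\theta,t)=\tilde y(t+\theta)$ equals $P*\eta$. It is therefore given by (19) with the kernels $\tilde f=P*f$, $\tilde\alpha=P*\alpha$ and $\tilde\beta=P*\beta$. By (13) and (14),
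$$\tilde f_1\sim s\frac{\delta_d}{2g_0},\quad\tilde\alpha_1\sim\delta_d+\mu_1^+,\quad\tilde\beta_1\sim\mu_1^-,\qquad\tilde f_2\sim\varsigma\delta_d+\delta_{-d},\quad\tilde\alpha_2,\tilde\beta_2\in L^2 .$$
The terms $\mu_1^\pm*(1_\pm\xi_1)$ vanish on $\Theta$. Omitting the time argument, we obtain
$$\begin{aligned}\tilde\eta_1(\theta)&=(1_+\xi_1)(\theta-d)+\tfrac1{2g_0}\partial_\sigma\xi_2(\theta-d)+\ell_1^\theta(\xi),\\ \tilde\eta_2(\theta)&=\xi_2(\theta+d)+\varsigma\,\xi_2(\theta-d)+\ell_2^\theta(\xi).\end{aligned} \tag{20}$$
The functionals $\ell_i^\theta$ collect the convolutions with the remainders of the kernels. These remainders lie in $L^2$, except for that of $\tilde f_1$, which lies in $H^{-1}$ and is supported in $[-d,d+\varepsilon]$. Thus $\ell_1^\theta$ is bounded on $X$ and $\ell_2^\theta$ is bounded on $L^2$, uniformly in $\theta$. For a fixed state, both are continuous in $\theta\in[\varepsilon-h,h]$.

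Along a regular solution, (8) and (9) show that each point value in (20), as a function of time, converges in $L^2_{\rm loc}$ when $\theta$ tends to either endpoint. We understand point values in this trace sense. Letting $\theta\to h$ gives the HCF
$$\partial_t\eta=\partial_\theta\eta\ \text{ on }\Theta,\qquad(P*\eta)(h,t)=\bar u(t)+\mathcal L\xi(\cdot,t), \tag{21}$$
where
$$\mathcal L\xi=\begin{bmatrix}\frac1{2g_0}\partial_\sigma\xi_2(\tau_1)+\ell_1^h(\xi)\\[2pt]\varsigma\,\xi_2(\tau_1)+\ell_2^h(\xi)\end{bmatrix}.$$

Note that $\tau_1$ is an interior point of the domain of $\xi_2$. By Lemma 4, $\xi(\cdot,t)$ is a function of $\eta(\cdot,t)$, so (21) contains no input predictions. For $n=0$, the BC prescribes $\eta(h,t)$ itself. For $n\ge1$, it involves $\partial_\theta^n\eta_2(h,t)$ and the values of $\eta$ in a layer of width $\varepsilon$.

The next result shows that neither the lengths in (21) nor the departure from the energy space can be avoided.

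**Theorem 1.** Let $\Theta_i=(-h_i,h_i)$ with $0<h_i<\infty$, and let $\mathcal S:X\to\mathcal D'(\Theta_1)\times\mathcal D'(\Theta_2)$ be linear, continuous and injective. Suppose that $(\partial_t-\partial_\theta)\mathcal Sx=0$ along all regular solutions. Then:

1. $2h_1=2h_2=\tau_1+\tau_2$, and $\mathcal S=U(\partial_\theta)\mathcal T$ for a polynomial matrix $U$ with constant nonzero determinant.
2. No estimate $\|\mathcal Sx\|_{L^2}\le C\|x\|_{L^2}$ holds on $X$.

In particular, no bounded invertible linear transformation of the energy space leads to an HCF with two transport equations in $L^2$.

*Proof.* For $y\in\mathcal Y$, the transport equations give $(\mathcal Sx)_i(\theta,t)=y_i^*(t+\theta)$ with distributions $y_i^*$ on $\mathbb R$. The map $y\mapsto y^*$ is linear, continuous and commutes with shifts. By the Schwartz kernel theorem, $y^*=U*y$ on test functions, for some matrix $U$ of distributions.

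If $y=0$ on $\Theta$, then $y_i^*=0$ on $\Theta_i$ by Lemma 4. Hence row $i$ of $U$ is supported in $\{|r|\le h-h_i\}$. By density, $y^*=U*y$ holds on $\mathcal Y$.

Suppose that $\hat U(s_0)y_0=0$ for some $s_0\in\mathbb C$ and $y_0\ne0$. The real or imaginary part of $y=e^{s_0t}y_0$ then gives a nonzero state in the kernel of $\mathcal S$, which is impossible. So $\det\hat U$ is a zero-free entire function of exponential type, and hence a multiple of an exponential. Consequently, $U$ has a compactly supported convolution inverse.

Since $\mathcal S$ is injective, the support argument also applies with $y$ and $y^*$ interchanged. It shows that column $i$ of $U^{-1}$ is supported in $\{|r|\le h_i-h\}$. No row of $U$ and no column of $U^{-1}$ vanishes. Thus $h_i=h$ and $U$ is supported at the origin, which proves the first claim.

Assume now the estimate in the second claim. Apply it to the solutions with $p=0$ and $a\in C_c^\infty$, square it, and integrate over $t\in\mathbb R$. This gives
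$$\big\|\big(U_{i1}(s)f_1+U_{i2}(s)f_2\big)*a\big\|_{L^2(\mathbb R)}\le C'\|a\|_{L^2(\mathbb R)} .$$
The kernel on the left must therefore have a bounded Fourier transform. If $U_{i1}\neq0$, its order is at least one by (15), which contradicts (1). Hence the first column of $U$ vanishes, contrary to $\det U\ne0$. ∎

## V. State feedback tracking controller

Let $x_{\rm r}$ be a regular reference solution with flat output $y_{\rm r}\in\mathcal Y$, and put $\tilde y_{\rm r}=P*y_{\rm r}$. The static feedback
$$\bar u(t)=v(t)-\mathcal L\xi(\cdot,t) \tag{22}$$
turns the BC in (21) into $\tilde y(t+h)=v(t)$. With $\Gamma=\operatorname{diag}(\gamma_1,\gamma_2)$, we choose
$$v(t)=\tilde y_{\rm r}(t+h)-\Gamma\big(\tilde\eta(\varepsilon-h,t)-\tilde y_{\rm r}(t+\varepsilon-h)\big). \tag{23}$$
This choice of error dynamics follows [1], [3]. The value $\tilde\eta(\varepsilon-h,t)$ is computed from the current state by (20), and the force and torque follow from (6). No prediction of the input is needed.

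An initial state in $X$ already fixes $\bar u_2(0)=\xi_2(\tau_2,0)$. We call it *compatible* if this value agrees with (22), that is, if $\tilde\eta_2(h,0)=v_2(0)$. This is one scalar condition. The main result can now be stated.

**Theorem 2.** Under the assumptions of Section II, let $\varepsilon=0$ if $n=0$, and let $\varepsilon\in(0,\tau_1)$ be arbitrary otherwise. For every regular reference and every compatible $x_0\in X$, the beam with the static feedback (6), (22), (23) has a unique regular solution. Moreover:

1. If $\omega>0$ and $|\gamma_i|\le e^{-\omega T}$, $i=1,2$, then
$$\|x(\cdot,t)-x_{\rm r}(\cdot,t)\|_X\le Ce^{-\omega t}\|x_0-x_{\rm r}(\cdot,0)\|_X,\qquad t\ge0,$$
where $C$ is independent of $x_0$ and of the reference.
2. If $\gamma_1=\gamma_2=0$, then $x(\cdot,t)=x_{\rm r}(\cdot,t)$ for all $t\ge\tau_1+\tau_2+\varepsilon$.

*Proof.* Apply Lemma 2 to $x-x_{\rm r}$. Denote the flat output of this difference by $e$, and put $\tilde e=P*e$. By (18) and the causality of $P$ and $P^{-1}$, the regular solutions starting at $x_0$ correspond one-to-one to the functions $\tilde e\in\mathcal B$ with a fixed restriction to $(-\infty,h)$. The $L^2\times H^1$ norm of this restriction is at most $C\|x_0-x_{\rm r}(\cdot,0)\|_X$.

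By (20) and (21), the feedback law is equivalent to
$$\tilde e(t+h)=-\Gamma\tilde e(t+\varepsilon-h)\qquad\text{for almost all }t>0. \tag{24}$$
This determines $\tilde e$ uniquely, in steps of length $T-\varepsilon$. Compatibility makes $\tilde e_2$ continuous at $h$, and (24) carries this continuity to all later junctions. Hence $\tilde e\in\mathcal B$, which proves existence and uniqueness.

Lemma 4 and the support of $P^{-1}$ give
$$\|x(\cdot,t)-x_{\rm r}(\cdot,t)\|_X\le C\|\tilde e\|_{(L^2\times H^1)(t-h-\varepsilon,\;t+h)} .$$
In the first case, each step of (24) multiplies the norm of $\tilde e$ by at most $e^{-\omega T}\le e^{-\omega(T-\varepsilon)}$. This proves the estimate. In the second case, $\tilde e=0$ on $(h,\infty)$, so the right-hand side vanishes for $t\ge2h+\varepsilon$. ∎

*Remark 2.* An incompatible $x_0\in X$ can be handled by a transient term, as in [14, Remark 3.1]. Let $r=\tilde\eta_2(h,0)-v_2(0)$, and add $r\max(1-t/\varepsilon',0)$ to $v_2$, with any $\varepsilon'>0$. The same term then appears in (24) and restores continuity at $h$. Since $|r|\le C\|x_0-x_{\rm r}(\cdot,0)\|_X$, the proof applies with settling time $T+\varepsilon+\varepsilon'$. This modified controller is no longer static.

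The settling time cannot be reduced, even by open-loop control.

**Theorem 3.** Under the assumptions of Section II:

1. Any two states in $X$ are connected by a regular solution in any time $t_1>\tau_1+\tau_2$.
2. No finite-energy solution connects two different stationary configurations in a time $t_1<\tau_1+\tau_2$.
3. For the zero reference, some compatible state cannot be steered to zero before $\tau_1+\tau_2$ by any $L^2$ input. If $n\ge1$, some compatible state cannot be steered to zero at time $\tau_1+\tau_2$ by a regular solution.

*Proof.* By Lemma 4, the states at times $0$ and $t_1$ prescribe $y$ on $\Theta$ and on $t_1+\Theta$. For $t_1>T$, these intervals have disjoint closures, so the data have a common extension in $\mathcal Y$. This proves the first claim.

A stationary solution is obtained from constant $p$ and $a$, so its image under $\mathcal T$ is constant. For $t_1<T$, the two intervals overlap and the two constants agree. Injectivity of $\mathcal T$ proves the second claim.

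For the zero reference, the compatible states form a subspace of codimension at most one. The stationary states form a two-dimensional space, so a nonzero one is compatible, and the second claim applies to it.

Finally, if a regular solution reaches zero at time $T$, then $y_2\in H^{n+1}_{\rm loc}$ vanishes on $(h,3h)$. This requires $\partial_\theta^j\eta_2(h,0)=0$ for $j=0,\dots,n$. For $n\ge1$, these are at least two independent conditions, so some compatible state violates them. ∎

## VI. Example: uniform beams

For constant coefficients, the condition $n=0$ can be examined explicitly. Put $c=\varrho S/(EI)$ and $\upsilon=\sqrt c/T$.

**Lemma 5.** A uniform beam with distinct speeds has $n=0$ if $\cosh2\upsilon<2$. For fixed speeds, $n=0$ for all $\upsilon>0$ outside a set without finite accumulation points.

*Proof.* Solutions of (2) proportional to $e^{st-kz}$ satisfy
$$(k^2-\tau_1^2s^2)(k^2-\tau_2^2s^2)=-cs^2,\qquad\frac w\varphi=-\frac k{k^2-s^2\varrho S/\kappa}.$$
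Let $q=\upsilon/(2d)$ and $\varkappa=1-\tau_1^2/\tau_2^2$. For large $|s|$, let $\rho$ be the small root of $\rho(1-\rho)=q^2/s^2$. The slow mode $(Q^*,V^*)$ has $k=\tau_2s\sqrt{1-\varkappa\rho}$. Omitting the factor $e^{st}$, normalize it by $Z^{1/2}V^*(0)=(-m(s),1)^T$. With $g_0$ from (26) in the Appendix, this gives
$$m(s)=\frac{g_0}s\,\frac{(1-\varkappa\rho)^{\pm1/2}}{1-\rho}=\frac{g_0}s\sum_{j\ge0}m_j\frac{q^{2j}}{s^{2j}},\qquad m_0=1 .$$
The upper sign applies if the shear wave is faster. The series is majorized by that of $(1-\rho)^{-2}$, whose coefficients are the Catalan numbers $C_{j+1}\le4^j$. Thus $|m_j|\le4^j$.

Let $(Q,V)$ be the solution (9) with $p=e^{st}$ and $a=0$. By (2), the expression $Q^TV^*-V^TQ^*$ is independent of $z$. At $z=0$, it equals $\int_0^{\tau_2}g(r)e^{-sr}dr-m(s)$. At $z=1$, it is $O(e^{-2d\operatorname{Re}s})$ uniformly in a right half-plane, because $(Q,V)=O(e^{\tau_1\operatorname{Re}s})$ and $(Q^*,V^*)=O(e^{-\tau_2\operatorname{Re}s})$ there. The Paley–Wiener theorem yields
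$$g(\sigma)=g_0\sum_{j\ge0}m_j\frac{(q\sigma)^{2j}}{(2j)!},\qquad0<\sigma<2d .$$

Every $f\in\mathcal N\cap L^2$ satisfies $f+(2g_0)^{-1}\mathring g*f=0$ on $(-d,d)$. By Young's inequality, the integral operator in this equation has norm at most $\cosh2\upsilon-1$. This proves the first claim. For fixed speeds, the operator is compact, entire in $\upsilon$, and zero at $\upsilon=0$. The analytic Fredholm theorem gives the second claim. ∎

The beam simulated in [1] has $\varrho S=0.8$, $EI=0.5$, $\tau_1=0.8$ and $\tau_2=1.4$. Here $2\upsilon<1.15$ and $\cosh2\upsilon<1.74$, so $n=0$. For compatible initial states in $X$, Theorem 2 gives the optimal settling time $2.2$, compared with $2\tau_2=2.8$ in [1].

## VII. Concluding remarks

Whether the clamped two-speed beam has an HCF without input predictions depends on the state space. There is none with two transport equations on the energy space. There is one on $X$, and its common transport length $\tau_1+\tau_2$ is the sharp threshold for tracking in $X$ and for transitions between stationary configurations.

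The feedback uses a spatial derivative of the slow wave at an interior point, and its robustness has not been studied here. Crossing wave speeds and other supports at $z=0$ are also not covered.

## Appendix: Proof of Lemma 1

Differentiating (5) and integrating by parts gives the equation for $\bar x^-$, provided that, on $0\le\zeta\le z\le1$,
$$\begin{aligned}\Lambda(z)\partial_zK+\partial_\zeta(K\Lambda(\zeta))&=KA(\zeta)-LB(\zeta),\\ \Lambda(z)\partial_zL-\partial_\zeta(L\Lambda(\zeta))&=KB(\zeta)-LA(\zeta),\\ K(z,z)\Lambda(z)-\Lambda(z)K(z,z)&=A(z),\\ L(z,z)\Lambda(z)+\Lambda(z)L(z,z)&=-B(z),\\ K_{ij}(z,0)&=L_{ij}(z,0)\qquad(i\le j).\end{aligned} \tag{25}$$
The remaining coupling is $G(z)=\lambda_1(0)(K_{21}-L_{21})(z,0)$.

The PDEs in (4) and the BC at $z=0$ are invariant under $(t,x^-,x^+)\mapsto(-t,x^+,x^-)$. This gives the equation for $\bar x^+$. The identities extend from classical to finite-energy solutions by density.

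System (25) consists of the first two rows of the kernel equations in [14, Section 2.2]. Prescribe in addition a smooth function $K_{21}(1,\cdot)$ that satisfies the $C^1$ compatibility conditions at $(1,1)$. By [14, Theorem A.1], these equations have a piecewise $C^2$ solution if the speeds are distinct, nonzero and $C^2$, and the coupling matrix is $C^2$ with zero diagonal. All of this holds for (4).

It remains to prove that the second rows are continuous, since continuity and piecewise smoothness imply the Lipschitz property. Their four entries satisfy a closed system, which is integrated along characteristics as follows:

- $K_{21}$ is integrated in the direction $-(\lambda_2(z),\lambda_1(\zeta))$, starting on the diagonal or on $z=1$. The two sets of data agree at $(1,1)$.
- $L_{2j}$ is integrated in the direction $(\lambda_2(z),-\lambda_j(\zeta))$, starting on the diagonal.
- $K_{22}$ is integrated in the direction $(\lambda_2(z),\lambda_2(\zeta))$, starting on $\zeta=0$. There we substitute the integral expression for $L_{22}$.

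The starting points depend continuously on $(z,\zeta)$, so the resulting fixed-point map preserves continuity. Choose $c_0$ with $\max(\lambda_2/\lambda_1)<c_0<1$. The function $\Phi=\phi_2(z)-c_0\phi_2(\zeta)$ increases in all the directions above, at a rate bounded away from zero. The map is therefore a contraction in the supremum norm with weight $e^{-r\Phi}$, for large $r$. Hence its unique bounded fixed point is continuous.

We may now evaluate $G(0)$ from the conditions on the diagonal in (25):
$$g_0=\lambda_1\Big(\frac{A_{21}}{\lambda_1-\lambda_2}+\frac{B_{21}}{\lambda_1+\lambda_2}\Big)\Big|_{z=0}=\lambda_1\lambda_2\,\frac{\lambda_1M_{21}-\lambda_2M_{12}}{\lambda_1^2-\lambda_2^2}\Big|_{z=0}. \tag{26}$$
Exactly one of $M_{12}$ and $M_{21}$ is nonzero. Thus $g_0\ne0$. ∎

## References

Statement numbers in [8] and [14] refer to the arXiv versions.

[1] S. Schmidt, N. Gehring, and A. Irscheid. "Flatness-based control of a Timoshenko beam". arXiv:2603.29490 (2026).

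[2] D. L. Russell. "Canonical forms and spectral determination for a class of hyperbolic distributed parameter control systems". *J. Math. Anal. Appl.* 62 (1978), pp. 186–225.

[3] F. Woittennek and J. Rudolph. "Controller canonical forms and flatness based state feedback for 1D hyperbolic systems". *IFAC Proceedings Volumes* 45.2 (2012), pp. 792–797.

[4] S. Ecklebe and F. Woittennek. "On the controller form for linear hyperbolic MIMO systems with dynamic boundary conditions". arXiv:2511.13546 (2025).

[5] F. Woittennek and J. Rudolph. "Motion planning for a class of boundary controlled linear hyperbolic PDE's involving finite distributed delays". *ESAIM Control Optim. Calc. Var.* 9 (2003), pp. 419–435.

[6] J. Auriol and F. Di Meglio. "Minimum time control of heterodirectional linear coupled hyperbolic PDEs". *Automatica* 71 (2016), pp. 300–307.

[7] J.-M. Coron, L. Hu, and G. Olive. "Finite-time boundary stabilization of general linear hyperbolic balance laws via Fredholm backstepping transformation". *Automatica* 84 (2017), pp. 95–100.

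[8] L. Hu and G. Olive. "Minimal time for the exact controllability of one-dimensional first-order linear hyperbolic systems by one-sided boundary controls". *J. Math. Pures Appl.* 148 (2021), pp. 24–74. arXiv:1901.06005.

[9] L. Hu and G. Olive. "Control of 1D first-order linear hyperbolic systems: a brief survey". arXiv:2610.00139 (2026).

[10] J.-M. Coron and H.-M. Nguyen. "Optimal time for the controllability of linear hyperbolic systems in one-dimensional space". *SIAM J. Control Optim.* 57 (2019), pp. 1127–1156.

[11] M. I. Belishev and S. A. Ivanov. "Boundary control and canonical realizations of a two-velocity dynamical system". *Zap. Nauchn. Sem. POMI* 222 (1995), pp. 18–44.

[12] B. Dehman, J. Le Rousseau, and M. Léautaud. "Controllability of two coupled wave equations on a compact manifold". *Arch. Ration. Mech. Anal.* 211 (2014), pp. 113–187.

[13] I. C. Gohberg and M. G. Krein. "Systems of integral equations on a half line with kernels depending on the difference of arguments". *Amer. Math. Soc. Transl. (2)* 14 (1960), pp. 217–287.

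[14] L. Hu, R. Vazquez, F. Di Meglio, and M. Krstic. "Boundary exponential stabilization of 1-dimensional inhomogeneous quasilinear hyperbolic systems". *SIAM J. Control Optim.* 57 (2019), pp. 963–998. arXiv:1512.03539.

[15] T. Kailath. *Linear Systems*. Prentice-Hall, 1980.

[16] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. 2nd ed. Springer, 1990.
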